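# Computational Limits of Interpretable Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** The interpretable functional principal component of Lin, Wang, and Cao (2016) maximizes a roughness-penalized variance over splines in which at most a fraction $s$ of the $p$ B-spline coefficients are nonzero. We ask what share of this maximum a polynomial-time algorithm can guarantee, for cubic splines with equally spaced knots and any fixed positive smoothing parameter. For each fixed $s\le 1/2$, the threshold is exactly $s$ under the exponential time hypothesis. Every smaller share is attained, unconditionally, by searching over supports made of a bounded number of intervals. Under the hypothesis, no larger share is attainable. We also show that backward elimination with the exact greedy rule guarantees no positive share. For each fixed $s\in(0,1)$, there are samples of rank one on which it retains only $O(p^{-1/3})$ of the maximum.

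**Key words:** Approximation ratio; Backward elimination; B-spline; Bounded mean oscillation; Functional data analysis; Roughness penalty; Sparse PCA.

## 1. Introduction

Functional principal component analysis (FPCA) summarizes a sample of curves by a few modes of variation. These modes are most useful when they are smooth and confined to a small part of the domain. Silverman (1996) obtained smoothness by building a roughness penalty into the norm. Chen and Lei (2015) obtained localization through a convex relaxation. Lin, Wang, and Cao (2016) combined Silverman's norm with a penalty on the support, in a method called interpretable FPCA (iFPCA). They proved consistency and asymptotic normality for the exact maximizer when the penalties vanish suitably. For computation, they bounded the number of nonzero B-spline coefficients and applied greedy backward elimination. Recent alternatives include Battagliola and Bauer (2025) and Lim et al. (2026). We know of no result on how closely the iFPCA maximum can be approached in polynomial time.

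More is known for multivariate sparse PCA, where a vector of Euclidean length one may have $\tau$ nonzero entries out of $p$. Moghaddam et al. (2006) showed that backward elimination retains a share $\tau/p$ of the largest eigenvalue. Chan et al. (2016) obtained the same share by truncating the leading eigenvector, and gave an algorithm with approximation ratio $p^{-1/3}$. They also ruled out some constant ratio unless P = NP, and every constant ratio under the small-set expansion hypothesis. Further hardness results are due to Magdon-Ismail (2017), and Del Pia and Zhou (2026) treat several components at fixed rank. These results do not identify the best ratio at a given value of $\tau/p$. For the related densest subgraph problem, Ghoshal and Lee (2022) identified it up to a constant factor, assuming small-set expansion. None of this work covers Silverman's norm, under which setting one coefficient to zero can increase the norm enormously.

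In this article, we determine the threshold for iFPCA, including its constant. For a fixed positive smoothing parameter and a fixed fraction $s=\tau/p\le1/2$, it equals $s$, assuming the exponential time hypothesis. We also prove that the guarantee of Moghaddam et al. (2006) is lost under smoothing: the worst-case ratio of the exact greedy rule tends to zero as the basis is refined. Thus the guarantee of that rule can be improved from zero to any number below $s$ and, under the hypothesis, to no number above $s$.

The positive result rests on cutting an optimal spline into orthogonal pieces near its own zero coefficients, where cuts are cheap. The negative result uses the fact that the second derivative of a localized function integrates to zero over each interior interval of its support. We spread a hard instance over many scales so that, when the instance has no solution, every interval carries variance at most in proportion to its length.

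Section 2 fixes notation and Section 3 presents the algorithm. The threshold is established in Section 4, and backward elimination is examined in Section 5. Section 6 discusses limitations. All proofs are in Section 7.

## 2. Preliminaries

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2[0,1]$. For $\gamma\ge0$, put $\langle f,g\rangle_\gamma=\langle f,g\rangle+\gamma\langle f'',g''\rangle$, with norm $\|\cdot\|_\gamma$. Given curves $X_1,\dots,X_n$, the criterion of Silverman (1996) is
$$V(\xi)=\frac{n^{-1}\sum_{i=1}^n\langle X_i,\xi\rangle^2}{\|\xi\|_\gamma^2}.$$
Adding the curves $-X_i$ centers a sample without changing $V$. We write $S(\xi)$ for the length of $\{\xi\ne0\}$.

For $p\ge7$, let $h=1/(p-3)$ and $t_j=(j-2)h$. Let $\phi_j$, $1\le j\le p$, be the cubic B-spline with knots $t_{j-2},\dots,t_{j+2}$, restricted to $[0,1]$. A *spline* is a function $\xi=\sum_ja_j\phi_j$. We write $a_j(\xi)$ for its coefficients and $\|\mathbf a\|_0$ for the number that are nonzero. As in Lin et al. (2016), the input curves are splines. Using repeated boundary knots would replace the first three and the last three coefficients by invertible convex combinations of themselves, which affects only constants in our proofs.

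The $\phi_j$ are nonnegative and sum to one, and $\langle\phi_i,\phi_j\rangle_\gamma=0$ when $|i-j|\ge4$. The function $\xi''$ is piecewise linear. With $\Delta^2a_j=a_{j+1}-2a_j+a_{j-1}$,
$$\xi''(t_j)=h^{-2}\Delta^2a_j,\qquad a_j=\xi(t_j)-\tfrac16h^2\xi''(t_j),\qquad 2\le j\le p-1. \tag{1}$$
A linear function with end values $x,y$ on an interval of length $h$ has squared $L^2$ norm between $h(x^2+y^2)/6$ and $h(x^2+y^2)/2$.

## 3. Approximating Interpretable FPCs

### 3.1. *Formulation*

For $\alpha\subset\{1,\dots,p\}$, let $\lambda(\alpha)$ be the maximum of $V$ over the span of $\{\phi_j:j\in\alpha\}$, with $\lambda(\emptyset)=0$. It is the largest eigenvalue of a generalized eigenvalue problem. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues for the full index set. Problem (6) of Lin et al. (2016) is to attain
$$\Lambda(\tau)=\max_{|\alpha|\le\tau}\lambda(\alpha). \tag{2}$$
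An algorithm has *ratio* $c$ if it always returns a spline with $\|\mathbf a\|_0\le\tau$ and $V(\xi)\ge c\Lambda(\tau)$. Algorithms are deterministic, and inputs are rational.

The multivariate guarantees compare the output with $\lambda_1$. That approach is unavailable here. For the single curve $X\equiv1$, we have $\lambda_1=1$, whereas the Poincaré inequality gives $V(\xi)\le S(\xi)^5/\gamma$ for every spline with $S(\xi)<1$. We must therefore use the structure of the unknown maximizer.

### 3.2. *Method*

A *run* is a set of consecutive indices. A run of three zero coefficients splits a spline into two parts that are orthogonal in $\langle\cdot,\cdot\rangle_\gamma$. The next result inserts many such runs at little cost.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $\gamma\ge0$ and let $L\ge2$ be an integer. Let $\xi$ be a spline with $\|\xi\|_\gamma=1$, and put $\alpha=\{j:a_j\neq0\}$. Then there are disjoint runs of three indices, called separators, and a spline $\xi^\circ$ such that*

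*(i) the coefficients of $\xi^\circ$ vanish outside $\alpha$ and on the separators;*

*(ii) $\|\xi-\xi^\circ\|_\gamma^2\le C_0/L$;*

*(iii) each segment, meaning a maximal run that avoids the separators, meets $\alpha$ in at most $4L+7$ runs.*

### 3.3. *Algorithm*

Proposition 1 leads us to consider only supports with few intervals, which are also the easiest to interpret.

**Algorithm 1** (Interval Search)

1. List all $\alpha$ with $|\alpha|\le\tau$ that are unions of at most $K$ runs.
2. Compute $\lambda(\alpha)$ for each of them.
3. Return the largest value, $\Lambda_K(\tau)$, and a spline attaining it.

The algorithm solves at most $(p+1)^{2K}$ eigenvalue problems, so it takes polynomial time for fixed $K$. A better guarantee is available when few eigenvalues matter.

**Proposition 2.** *Let $\gamma\ge0$, $\varepsilon\in(0,1/2)$ and $1\le r<p$. A feasible spline with $V(\xi)\ge(1-\varepsilon)\{\Lambda(\tau)-\lambda_{r+1}\}$ can be found in $\varepsilon^{-O(r)}p^{O(1/\varepsilon)}n^{O(1)}$ operations.*

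The proof combines Proposition 1 with a search over a net, as in Asteris et al. (2015), and dynamic programming, which Das and Kempe (2008) used for banded subset selection.

## 4. Approximation Properties

The first theorem holds for every sample and needs no hypothesis.

**Theorem 1 (Guarantee for Interval Search).** *There is an absolute constant $C$ such that, for all $\gamma\ge0$, $1\le\tau\le p$ and $K\ge1$,*
$$\Lambda_K(\tau)\ge\Big\{\min\Big(\frac\tau p,\frac12\Big)-\frac C{\sqrt K}\Big\}\Lambda(\tau).$$

For the converse, we use the following standard consequence of the exponential time hypothesis (Impagliazzo et al., 2001).

**Assumption 1.** *No algorithm decides the satisfiability of 3-CNF formulas with $\nu$ clauses in time $2^{o(\nu)}$.*

**Theorem 2 (Hardness).** *Fix $\gamma>0$ and $\varepsilon\in(0,1/4)$. Under Assumption 1, no polynomial-time algorithm distinguishes between samples of the following two kinds:*

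*(i) some spline has $\|\mathbf a\|_0\le\varepsilon p$, $S(\xi)\le\varepsilon$ and $V(\xi)\ge1-\varepsilon$;*

*(ii) every nonzero spline has $V(\xi)\le\min\{\|\mathbf a\|_0/p,\ S(\xi)\}+\varepsilon$.*

The two theorems match.

**Corollary 1 (Exact Threshold).** *Fix $\gamma>0$ and $s\in(0,1/2]$, and let $\tau=\lfloor sp\rfloor$. Every ratio below $s$ is attainable for problem (2) in polynomial time. Under Assumption 1, no ratio above $s$ is attainable in polynomial time.*

The negative statement holds for every $s\in(0,1)$. It persists if the algorithm may use $sp$ coefficients but is compared only with $\Lambda(\delta p)$, for any fixed $\delta\in(0,s)$.

Theorem 2 also covers the penalized form of iFPCA over splines. The maximum of $V(\xi)-S(\xi)$ is at least $1-2\varepsilon$ in case (i) and at most $\varepsilon$ in case (ii). Under Assumption 1, that form therefore admits no positive constant ratio in polynomial time.

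## 5. Backward Elimination

Rule (7) of Lin et al. (2016) starts with all indices. It repeatedly deletes an index $j$ that minimizes the loss $\lambda(\alpha)-\lambda(\alpha\setminus\{j\})$, until $\tau$ indices remain. Let $\Lambda_{\rm BE}(\tau)$ be the final value, with ties broken arbitrarily.

**Theorem 3 (Failure of the Greedy Rule).** *Fix $\gamma>0$ and $\varepsilon\in(0,1/2)$. There is a constant $C$ such that, for all large $p$, some sample of rank one satisfies*
$$\Lambda(\tau)\ge(1-Cp^{-1/3})\lambda_1\qquad\text{and}\qquad\Lambda_{\rm BE}(\tau)\le Cp^{-1/3}\lambda_1$$
*for every $\tau$ with $\varepsilon p\le\tau\le(1-\varepsilon)p$.*

In these samples, one percent of the coefficients can suffice to retain almost all of $\lambda_1$, while greedily deleting one percent loses almost all of it. The roughness penalty makes opening a new null interval more expensive than extending an existing one by a single knot. The rule therefore keeps extending one interval, straight through the informative region.

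The example involves no sampling error. All its curves are multiples of one spline, and further multiples only rescale $V$. Nor is it computationally hard, since Proposition 2 applies with $\lambda_2=0$.

## 6. Discussion

Under Assumption 1, Corollary 1 settles the worst-case approximability of an iFPCA component with $\gamma>0$ that uses a fixed fraction, at most one half, of the basis. For $s>1/2$, we show only that the threshold lies in $[1/2,s]$. Theorem 1 applies to each step of projection deflation, but says nothing about the joint optimum of several components.

Algorithm 1 identifies what is possible in polynomial time and is not practical for large $K$. The samples in Theorem 2 consist of highly oscillatory curves, and Proposition 2 shows that hard samples need many non-negligible eigenvalues. The construction uses $\gamma>0$ in an essential way.

The curve in Theorem 3 depends on $p$. That theorem concerns the exact greedy rule. Lin et al. (2016) implement a faster approximation to this rule, which we do not analyze.

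## 7. Supplementary Material

### S.1. *Proof of Proposition 1*

Constants in this subsection are absolute.

*One cut.* Suppose $a_i=a_j=0$, where $4\le i<j\le p-3$ and $d=j-i\ge4$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/8,7/8]$. Put
$$\chi_l=\chi\{(l-i)/d\},\qquad b_l=\chi_la_l,\qquad u=\sum_lb_l\phi_l.$$
Then $b_l=0$ outside $\alpha\cap(i,j)$, and $b_l=a_l$ at three consecutive indices in $(i,j)$. We claim that
$$\|u\|_\gamma^2\le C_0\int_{t_i}^{t_j}\{\xi^2+\gamma(\xi'')^2\}. \tag{3}$$

Let $H^2=\sum_{i<l<j}(\Delta^2a_l)^2$. The first differences of $a_i,\dots,a_j$ sum to zero, so each has absolute value at most $d^{1/2}H$. Hence $|a_l|\le d^{3/2}H$ for $i\le l\le j$. We have
$$\Delta^2b_l=\chi_l\Delta^2a_l+(\chi_{l+1}-\chi_l)(a_{l+1}-a_l)+(\chi_l-\chi_{l-1})(a_l-a_{l-1})+a_l\Delta^2\chi_l.$$
The last three terms are $O(d^{-1/2}H)$ for $i\le l\le j$ and vanish otherwise. Thus $\sum_l(\Delta^2b_l)^2\le CH^2$, and (1) gives
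$$\|u''\|^2\le Ch^{-3}H^2\le C'\int_{t_i}^{t_j}(\xi'')^2.$$
Jensen's inequality gives $\|u\|^2\le h\sum_{i<l<j}a_l^2$. By (1), scaling, and equivalence of norms on cubic polynomials, $ha_l^2\le C\int_{t_l}^{t_{l+1}}\xi^2$. This proves (3).

*Many cuts.* We use the shifting device of Hochbaum and Maass (1985). List the indices in $\{4,\dots,p-3\}\setminus\alpha$ as $z_0<z_1<\cdots$. Call $[z_{4k},z_{4k+4}]$ the $k$th window whenever both ends exist. The corresponding subintervals of $[0,1]$ have disjoint interiors. For some residue class of $k$ modulo $L$, the integrals in (3) therefore sum to at most $1/L$.

Subtract from $\xi$ the spline $u$ of each window in this class, and call the result $\xi^\circ$. Each subtraction supplies one separator, which gives (i). The subtracted splines are orthogonal, which gives (ii). A segment contains at most $4L+6$ indices outside $\alpha$, including boundary indices, which gives (iii). ∎

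### S.2. *Proofs of Theorem 1 and Proposition 2*

Suppose $\xi$ maximizes $V$ on a subspace and $\|\xi\|_\gamma=1$. Expanding in eigenfunctions shows that every nonzero $\zeta$ in that subspace satisfies
$$V(\zeta)\ge V(\xi)\frac{\langle\zeta,\xi\rangle_\gamma^2}{\|\zeta\|_\gamma^2}\ge V(\xi)\big(1-\|\zeta-\xi\|_\gamma^2\big). \tag{4}$$

*Proof of Theorem 1.* Let $L$ be the largest integer with $L(4L+9)\le K$. By enlarging $C$, we may assume $L>\max(2,C_0)$. We may also assume $p\ge3L$, since otherwise $K\ge p$ and the search is exact. Apply Proposition 1 to a maximizer $\xi$ of (2). By (4), $V(\xi^\circ)\ge(1-C_0/L)\Lambda(\tau)$.

Call a segment long if it has more than $p/L$ indices. There are fewer than $L$ long segments. Let $A$ be the part of $\alpha$ inside them. Then $\ell=|A|\le\tau$, and $A$ has at most $L(4L+7)$ runs.

Proceeding from left to right, merge consecutive short segments and the separators between them into blocks. Close a block when it reaches $p/L$ indices, or when no short segment follows it directly. This produces at most $2L$ blocks, each a run of at most $3p/L$ indices. Their total size is at most $p-\ell$.

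Call $A$ and the blocks *pieces*, and let $\beta$ be their union. Distinct pieces are separated by separators and so span orthogonal spaces. Any union of pieces has at most $K$ runs. Since $\beta$ contains the indices used by $\xi^\circ$,
$$\lambda(\beta)\ge(1-C_0/L)\Lambda(\tau).$$

Put $\sigma=\min(\tau/p,1/2)$. We construct a random union $\alpha'$ of pieces such that $|\alpha'|\le\tau$ and each piece is included with probability at least $\sigma-6/L$.

If $\ell>\sigma p$, then $\tau\ge\ell>p/2$. In this case, take either $A$ or all the blocks, each with probability $1/2$.

If $\ell\le\sigma p$, lay out the blocks as disjoint arcs, with lengths equal to their sizes, on a circle of circumference $p-\ell\ge p/2$. With probability $\sigma$, take $A$ and the blocks contained in a uniformly placed arc of length $\sigma p-\ell$. Otherwise, take the blocks contained in a uniformly placed arc of length $\sigma p$. A given block is taken with probability at least
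$$\frac{\sigma(\sigma p-\ell)+(1-\sigma)\sigma p-3p/L}{p-\ell}\ge\sigma-\frac6L.$$

Now let $\zeta$ attain $\lambda(\beta)$, with $\|\zeta\|_\gamma=1$, and let $\zeta'$ keep only its coefficients in $\alpha'$. Orthogonality gives $\langle\zeta',\zeta\rangle_\gamma=\|\zeta'\|_\gamma^2$ and $\mathbb E\|\zeta'\|_\gamma^2\ge\sigma-6/L$. By (4), $\lambda(\alpha')\ge\lambda(\beta)\|\zeta'\|_\gamma^2$. Taking expectations,
$$\Lambda_K(\tau)\ge\{\sigma-(6+C_0)/L\}\Lambda(\tau).$$
Since $L$ is of order $\sqrt K$, the theorem follows. ∎

*Proof of Proposition 2.* Define $\mathcal A\xi=n^{-1/2}(\langle X_i,\xi\rangle)_{i\le n}$ on the splines with norm $\|\cdot\|_\gamma$. Its nonzero squared singular values are the nonzero $\lambda_j$. Let $\xi$ be a unit maximizer of (2). The projection of $\mathcal A\xi$ on the span of the first $\min(r,n)$ left singular vectors has squared length at least $\Lambda(\tau)-\lambda_{r+1}$. An $(\varepsilon/4)$-net of the unit sphere of this span, of size $\varepsilon^{-O(r)}$, therefore contains a vector $w$ with
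$$(w^T\mathcal A\xi)^2\ge(1-\varepsilon/2)\{\Lambda(\tau)-\lambda_{r+1}\}.$$

For each $w$ in the net, consider the rank-one criterion $V_w(\zeta)=(w^T\mathcal A\zeta)^2/\|\zeta\|_\gamma^2\le V(\zeta)$. Apply Proposition 1 and (4) to $V_w$, with $L=2+\lceil2C_0/\varepsilon\rceil$. A share $1-\varepsilon/2$ of its constrained maximum is attained on a feasible union of pieces, each having at most $4L+7$ runs, with at least three omitted indices between successive pieces.

The maximum of a rank-one criterion on a subspace is the squared norm of a projection, so it is additive over these orthogonal pieces. There are $p^{O(L)}$ candidate pieces. Dynamic programming over the last index used and the number of indices used finds their best union. Return the best spline found over the net. ∎

### S.3. *A Gap Problem*

We start from the following published result. It is the 3-SAT protocol of Aaronson et al. (2009), reduced to two provers and amplified by Harrow and Montanaro (2013, Lemmas 6 and 7 of the arXiv version). Call a quantity *moderate* if it is at most $\exp\{\sqrt\nu\,(\log\nu)^{O(1)}\}$.

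**Fact.** *From a 3-CNF formula with $\nu$ clauses, one can construct in moderate time a Hermitian matrix $0\preceq\mathbf M\preceq\mathbf I$ on $\mathbb C^d\otimes\mathbb C^d$, with $d$ moderate, such that*
$$\max_{|x|=|y|=1}(x\otimes y)^*\mathbf M(x\otimes y)$$
*equals one if the formula is satisfiable and is at most $1/8$ otherwise.*

The idea of converting this problem into one about fourth moments is due to Barak et al. (2012). We need a version in which almost all of the squared norm lies on a small set.

**Lemma 1.** *For each $\eta\in(0,1/4)$, there is an integer $N$ with the following property. From the formula, one can construct in moderate time a finite uniform probability space $\Omega$ and a linear map $T:\mathbb R^n\to L^2(\Omega)$ of norm at most one, such that*

*(i) if the formula is satisfiable, some unit vector $w$ and some $E\subset\Omega$ satisfy $\mathbb P(E)\le\eta/N$ and $\mathbb E\{(Tw)^21_E\}\ge1-\eta$;*

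*(ii) otherwise, $\mathbb E(Tw)^4\le\eta^4N$ for every unit vector $w$.*

*Moreover, $|\Omega|\ge4/\eta$, and there are two points of $\Omega$ at which every $Tw$ vanishes.*

*Proof.* For a constant $m\ge4$, let $\omega_{jl}$, $j\le d$, $l\le m$, be $m$-wise independent and uniform on $\{\pm1,\pm\mathrm i\}$. Evaluating a random polynomial over a field of characteristic two realizes them on a uniform space of size polynomial in $d$. Define $g\in\mathbb C^d$ by $g_j=m^{-1/2}\sum_l\omega_{jl}$. Expanding the products and using $\mathbb E\omega_{jl}=\mathbb E\omega_{jl}^2=0$ gives, for every matrix $\mathbf A$ with $d$ columns,
$$\mathbb E|\mathbf Ag|^2=\|\mathbf A\|_F^2,\qquad\mathbb E|\mathbf Ag|^4\le\|\mathbf A\|_F^4+\|\mathbf A^*\mathbf A\|_F^2. \tag{5}$$

For a unit vector $x$, let $Y=|g^Tx|^2$. Its moments of order at most $m/2$ are the same as under full independence. Each summand of $g^Tx$ has modulus at most $m^{-1/2}$. The central limit theorem and Khintchine's inequality therefore give $\mathbb EY^k\to k!$ as $m\to\infty$, for each $k$, uniformly in $d$ and $x$. By the method of moments and uniform integrability,
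$$\mathbb E(Y\log Y)\longrightarrow\int_0^\infty y\log y\,e^{-y}\,dy=0.4227\ldots,$$
again uniformly. Fix $m$ so that $\mathbb E(Y\log Y)\ge0.42$ for all $d$ and $x$. Note also that $\mathbb EY=1$ and $\mathbb E(Y\log^2Y)\le1+\mathbb EY^2\le3$.

For $w\in\mathbb C^d\otimes\mathbb C^d$, write $\mathbf Mw$ as a $d\times d$ matrix $\mathbf A$. Put $T_0w=g^T\mathbf Ag'$, where $g'$ is an independent copy of $g$. By (5), $T_0$ has norm at most one, and so does its tensor power $T_0^{\otimes r}$.

Suppose the formula is unsatisfiable and $|w|=1$. Since $\mathbf M^2\preceq\mathbf M$,
$$\|\mathbf A\|_{\rm op}^2=\max_{|x|=|y|=1}|(x\otimes y)^*\mathbf Mw|^2\le1/8.$$
Applying (5) first to $g$ and then to $g'$ gives $\mathbb E|T_0w|^4\le2(1+1/8)=9/4$. By Minkowski's inequality, operator norms from $L^2$ to $L^4$ are submultiplicative under tensor products (Beckner, 1975). Hence $\mathbb E|T_0^{\otimes r}w|^4\le(9/4)^r$ for every unit vector $w$ in the tensor power.

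Suppose instead that the formula is satisfiable. Then $\mathbf M$ fixes a unit vector $x\otimes y$. For $f=T_0^{\otimes r}(x\otimes y)^{\otimes r}$, we have $|f|^2=\prod_{l=1}^{2r}Y_l$, with independent factors of the above form. By Markov's inequality, the event $E=\{|f|^2\ge e^{0.82r}\}$ has probability at most $e^{-0.82r}$. Under the probability measure $|f|^2d\mathbb P$, the variables $\log Y_l$ are independent, with means at least $0.42$ and variances at most $3$. Chebyshev's inequality gives $\mathbb E(|f|^21_E)\ge1-15000/r$.

Finally, regard the domain as a real space. Replace each image $f$ by $\operatorname{Re}f\pm\operatorname{Im}f$, with an independent uniform sign. This preserves second moments, including those on $E$, and at most doubles fourth moments. Put $N=\lceil2\eta^{-4}(9/4)^r\rceil$. Since $\log(9/4)<0.811$, a large constant $r$ gives $Ne^{-0.82r}\le\eta$ and $15000/r\le\eta/2$. Replicate the sample points until there are at least $4/\eta$, and adjoin two points where all images are zero. The last step multiplies all moments by a factor in $[1-\eta/2,1]$. All sizes are polynomial in $d$. ∎

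### S.4. *Proofs of Theorem 2 and Corollary 1*

Take $\eta$ small in terms of $\varepsilon$ and $\gamma$, and apply Lemma 1. Order $\Omega$ with its two null points first and last. Put $B=4|\Omega|$, and divide $[0,1)$ into $B$ equal cells. Assign four consecutive cells to each $\omega\in\Omega$, and let $f_w$ take the values
$$(Tw)(\omega)\cdot(1,-1,-1,1)$$
on them. On each such quadruple, $f_w$ is orthogonal to linear functions.

For a step function $f$ on these cells, extended with period one, define
$$\mathcal Lf(t)=N^{-1/2}\sum_{j=0}^{N-1}f(B^jt).$$
The $j$th term depends only on digit $j+1$ of $t$ in base $B$. The digits are independent, so $\mathcal L$ is an isometry on step functions of mean zero.

It is classical that square-summable lacunary series have bounded mean oscillation. The next lemma is a version with constant close to one.

**Lemma 2.** *Let $f$ be such a step function, with mean zero, $\|f\|\le1$ and $|f|\le\eta\sqrt N$, vanishing on the first and last cells. For every interval $J\subset[0,1]$, there is a constant $c_J$ with*
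$$\int_J(\mathcal Lf-c_J)^2\le(1+4\eta)^2|J|.$$
*If $0$ or $1$ is an end point of $J$, one may take $c_J=0$.*

*Proof.* Choose $k\ge0$ with $B^{-k-1}<|J|\le B^{-k}$. Split the terms of $\mathcal Lf$ into three groups, some of which may be empty.

The sum over $j<k$ is constant on cells of length $B^{-k}$, and $J$ meets at most two of them. Between adjacent cells, one digit increases by one and the later digits among the first $k$ change from $B-1$ to $0$. The latter changes have no effect, because $f$ vanishes on its first and last cells. This sum is therefore within $\eta$ of a constant on $J$. It vanishes on $J$ if $0$ or $1$ is an end point.

The terms $j=k,k+1$ together are bounded by $2\eta$.

The sum over $j\ge k+2$ has period $B^{-k-2}<|J|/B$ and mean square at most one. Its squared norm on $J$ is thus at most $(1+1/B)|J|\le(1+\eta)^2|J|$. The triangle inequality completes the proof. ∎

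*The sample.* Put $F_w=\mathcal Lf_w$ and $p=C_1B^{2N}$, where $C_1$ is a large integer depending only on $\eta$ and $N$. Let $w_1,\dots,w_n$ be the standard basis of $\mathbb R^n$. Define $X_i$ as the spline such that
$$\langle X_i,\xi\rangle=\sqrt{n\gamma}\,\langle F_{w_i},\xi''\rangle\quad\text{for all splines }\xi.$$
It is found by solving a linear system. For this sample,
$$V(\xi)=\frac{\gamma\max_{|w|=1}\langle F_w,\xi''\rangle^2}{\|\xi\|^2+\gamma\|\xi''\|^2}. \tag{6}$$

*Satisfiable formulas.* Take $w$ and $E$ from Lemma 1(i). Let $f_E$ equal $f_w$ on the cells assigned to $E$ and zero elsewhere, and put $F_E=\mathcal Lf_E$. Then
$$\langle F_w,F_E\rangle=\|F_E\|^2\in[1-\eta,1].$$
Define $\zeta(t)=\int_0^t(t-x)F_E(x)\,dx$. Because two moments vanish on every quadruple, the contribution of $f_E(B^jt)$ to $\zeta$ is supported where $B^jt$ modulo one lies in a cell assigned to $E$. Hence $\zeta$ is supported on at most $B^N$ intervals of total length at most $N\mathbb P(E)\le\eta$. Also, $\zeta$ and $\zeta'$ vanish at all multiples of $4/B$, so $\|\zeta\|_\infty\le(4/B)^{3/2}\le\eta$.

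Extend $\zeta$ by zero outside $[0,1]$, and let $\xi$ have coefficients $a_j=\zeta(t_j)$. Then $\|\xi\|\le\eta$. For large $C_1$,
$$h\|\mathbf a\|_0\le\eta+hB^N\le2\eta,\qquad S(\xi)\le4h\|\mathbf a\|_0\le8\eta.$$
By (1), $\xi''(t_j)$ is a weighted average of $F_E$ over $[t_{j-1},t_{j+1}]$. Thus $\xi''=F_E$ except within $2h$ of a multiple of $B^{-N}$, and both functions are bounded by $\sqrt{NB}$. It follows that
$$\|\xi''-F_E\|^2\le16NB(B^N+1)h\le\eta^2.$$
By (6),
$$V(\xi)\ge\frac{\gamma(1-2\eta)^2}{\eta^2+\gamma(1+\eta)^2}.$$
For small $\eta$, case (i) of the theorem holds with $\varepsilon/2$ in place of $\varepsilon$.

*Unsatisfiable formulas.* If $\xi''=0$, then $V(\xi)=0$. Otherwise, normalize so that $\|\xi''\|=1$. Put $\theta=3(h/\eta)^{1/2}$ and $O=\{t\in(0,1):|\xi'(t)|>\theta\}$. We first show that
$$|O|\le\min\{S(\xi),\ \|\mathbf a\|_0/p+3\eta\}. \tag{7}$$

The first bound holds because $\xi'=0$ almost everywhere on $\{\xi=0\}$. For the second, piecewise linearity gives $\|\xi''\|_\infty\le2h^{-1/2}$. By (1), $|\xi(t_j)|\le h^{3/2}/3$ whenever $a_j=0$ and $4\le j\le p-3$.

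Let $i<j$ be consecutive indices of this kind. The mean value theorem gives a point of $[t_i,t_j]$ at which $|\xi'|\le2h^{1/2}/3$. If $j-i\le1+1/\eta$, the Cauchy–Schwarz inequality then gives $|\xi'|\le\theta$ throughout $[t_i,t_j]$. Otherwise, this interval has length at most $(1+\eta)h(j-i-1)$, and $j-i-1$ is the number of nonzero coefficients between $i$ and $j$. Adding the two end intervals yields $|O|\le(1+\eta)h\|\mathbf a\|_0+4h$. This proves (7) for large $C_1$.

Fix a unit vector $w$, and put $f^\circ=f_w1\{|f_w|\le\eta\sqrt N\}$ and $F^\circ=\mathcal Lf^\circ$. The function $f^\circ$ satisfies the conditions of Lemma 2. By Lemma 1(ii),
$$\|F_w-F^\circ\|^2=\|f_w-f^\circ\|^2\le\frac{\mathbb E(Tw)^4}{\eta^2N}\le\eta^2.$$

If a component $J$ of $O$ has both ends in $(0,1)$, then $\xi'$ takes the same value at these ends, so $\int_J\xi''=0$. For any other component, $c_J=0$. Lemma 2 and the Cauchy–Schwarz inequality give
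$$\Big|\int_OF^\circ\xi''\Big|=\Big|\sum_J\int_J(F^\circ-c_J)\xi''\Big|\le(1+4\eta)|O|^{1/2}.$$

The function $\xi''1_{O^c}$ is, almost everywhere, the derivative of $\xi'$ clipped to $[-\theta,\theta]$. Its integral over any interval is therefore at most $2\theta$ in absolute value. Since $F^\circ$ is constant on each of $B^N$ cells and bounded by $\eta N$,
$$\Big|\int_{O^c}F^\circ\xi''\Big|\le2\theta\eta NB^N\le\eta$$
for large $C_1$. Combining these bounds with (6),
$$V(\xi)\le\{(1+4\eta)|O|^{1/2}+2\eta\}^2.$$
By (7), case (ii) holds with $\varepsilon/2$ in place of $\varepsilon$ when $\eta$ is small.

*Conclusion.* Changing each curve by at most $\delta$ in $L^2$ changes $V^{1/2}$ by at most $\delta$. The spare $\varepsilon/2$ therefore allows the construction to be carried out in finite precision. Since $N$ and $C_1$ are constants, it takes moderate time. A polynomial-time distinguisher would then decide satisfiability in moderate time, contrary to Assumption 1. ∎

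*Proof of Corollary 1.* Algorithm 1 is exact when $p\le K$. For $p>K$, Theorem 1 gives the ratio $s-K^{-1}-CK^{-1/2}$, which tends to $s$ as $K$ grows.

Conversely, suppose an algorithm has ratio $c>s$. Choose $\varepsilon<\min(s,1/4)$ with $c(1-\varepsilon)>s+\varepsilon$. The value of its output exceeds $s+\varepsilon$ in case (i) of Theorem 2 and is at most $s+\varepsilon$ in case (ii). The algorithm therefore cannot run in polynomial time. ∎

### S.5. *Proof of Theorem 3*

Here $c$ and $C$ denote positive constants depending only on $\gamma$ and $\varepsilon$, and $p$ is large. Orthogonality and projections of splines refer to $\langle\cdot,\cdot\rangle_\gamma$.

Given a spline $v$, let $X$ be the spline with $\langle X,\xi\rangle=\langle v,\xi\rangle_\gamma$ for all splines $\xi$, and take the sample $\{X,-X\}$. The maximum of $V$ on a subspace $U$ is $\|P_Uv\|_\gamma^2$, where $P_U$ is the projection on $U$. Deleting index $j$ from a coordinate subspace $U$ therefore incurs the loss
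$$\frac{a_j(P_Uv)^2}{\sup\{a_j(\xi)^2:\xi\in U,\ \|\xi\|_\gamma=1\}}. \tag{8}$$

*Step 1: an orthonormal system.* Let $U_k$ be the span of $\phi_k,\dots,\phi_p$, for $k\ge4$. The numbers $g_l=\xi''(t_{l-1})$, $k\le l\le p$, are coordinates on $U_k$. By (1),
$$a_j(\xi)=h^2\sum_{l=k}^j(j-l+1)g_l,\qquad|a_j(\xi)|\le C\{h(j-k+1)\}^{3/2}\|\xi\|_\gamma \tag{9}$$
for $\xi\in U_k$ and $j\ge k$. The inequality uses $\|\xi''\|^2\ge h\sum_lg_l^2/6$.

Put $M=\lfloor p^{2/3}\rfloor$ and $\mu=\sqrt3-2$, so that $1+4\mu+\mu^2=0$. For $4\le m\le M$, let $\psi_m\in U_m$ have coordinates $g_l=\kappa_m\mu^{l-m}$, where $\kappa_m>0$ is chosen to make $\|\psi_m\|_\gamma=1$. All partial sums of $\sum_{i\ge0}\mu^i$ lie in $[0.7,1]$, so (9) gives
$$0.7h^2\kappa_m\le a_j(\psi_m)-a_{j-1}(\psi_m)\le h^2\kappa_m,\qquad j\ge m. \tag{10}$$
Thus $\|\psi_m\|\le Ch\kappa_m$, while $\|\psi_m''\|$ is of order $h^{1/2}\kappa_m$. It follows that $\kappa_m$ is of order $h^{-1/2}$ and $\|\psi_m\|\le Ch^{1/2}$.

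For $m<l<p$, the integral of $\psi_m''$ against the hat function at $t_{l-1}$ is $h(g_{l-1}+4g_l+g_{l+1})/6=0$. For $l=p$, it is exponentially small in $p$. Hence
$$|\langle\psi_m,\xi\rangle_\gamma|\le Ch^{1/2}\|\xi\|_\gamma\qquad\text{for all }\xi\in U_{m+1}.$$

Let $e_m$ be the normalization of $\psi_m-P_{U_{m+1}}\psi_m$. Then $e_m$ spans the orthogonal complement of $U_{m+1}$ in $U_m$, and
$$\|e_m-\psi_m\|_\gamma\le Ch^{1/2}. \tag{11}$$
For $d=j-m+1\ge1$, (9)–(11) give $a_j(e_m)\ge h^{3/2}(cd-Ch^{1/2}d^{3/2})$. By the inequality of arithmetic and geometric means,
$$a_j(e_m)\ge h^{3/2}(c_1d-C_2hd^2) \tag{12}$$
for some constants $c_1,C_2>0$. In particular, $a_j(e_m)\ge c_1h^{3/2}d/2$ when $d\le2M$.

*Step 2: the example.* Let $A=A_0p^{-1/3}$, with the constant $A_0$ large enough that $A\ge16C_2Mh$. Let $q\in U_{M+1}$ have $g_l=Ah^{-1/2}$ for all $l>M$. Then
$$a_j(q)\ge\tfrac12Ah^{3/2}(j-M)^2\quad(j>M),\qquad\|q\|_\gamma^2\le CA^2/h\le Cp^{1/3}.$$
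Define
$$v=\sum_{m=4}^Me_m+q.$$
Then $\lambda_1=\|v\|_\gamma^2\ge M-3$, and $P_{U_k}v=\sum_{m=k}^Me_m+q$ for $4\le k\le M$.

*Step 3: the greedy path.* Suppose the current space is $U_k$, with $4\le k\le M$, and put $r=M-k+1$. For $k\le j\le M$, the loss (8) equals
$$\frac{\{\sum_{m=k}^ja_j(e_m)\}^2}{\sum_{m=k}^ja_j(e_m)^2}.$$
All the coefficients here are positive. The loss is therefore one for $j=k$ and greater than one for $k<j\le M$.

For $j>M$, put $D=j-k+1$ and note that $\sum_{m=k}^M(j-m+1)\ge rD/2$. By (9), the denominator of (8) is at most $Ch^3D^3$.

If $D\le2r$, then $a_j(P_{U_k}v)\ge ch^{3/2}rD$, and the loss is at least $cr$. If $D>2r$, then $j-M>D/2$, and (12) gives
$$a_j(P_{U_k}v)\ge h^{3/2}\big(\tfrac12c_1rD-C_2MhD^2+\tfrac18AD^2\big)\ge ch^{3/2}(rD+AD^2).$$
The loss is then at least $crA$. In both cases, it exceeds one whenever $r\ge Rp^{1/3}$, for a large constant $R$.

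Taking $k=4$ shows that $a_j(v)>0$ for all $j\ge4$, whereas the first three coefficients vanish. The rule thus deletes indices $1,2,3$ first, in some order. It then deletes $4,5,\dots$ in order, until $r<Rp^{1/3}$. This takes at most $M\le p-\tau$ deletions. Further deletions cannot increase the value, so
$$\Lambda_{\rm BE}(\tau)\le Rp^{1/3}+\|q\|_\gamma^2\le Cp^{-1/3}\lambda_1.$$

*Step 4: the optimum.* Put $u=\sum_{m=4}^M\psi_m$. By (11),
$$\|v-u\|_\gamma\le CMh^{1/2}+\|q\|_\gamma\le Cp^{1/6}.$$
By (10), the coefficients of $u$ are $O(Mh^{1/2})$ and their first differences are $O(Mh^{3/2})$. Their second differences are exponentially small at indices above $\varepsilon p/4$.

Fix a smooth function $\chi$ equal to one on $[0,\varepsilon/2]$ and zero on $[\varepsilon,1]$. Let $\zeta$ have coefficients $\chi(j/p)a_j(u)$, of which at most $\varepsilon p$ are nonzero. The coefficients of $u-\zeta$ are $O(Mh^{1/2})$, and their second differences are $O(Mh^{5/2})$. By (1), $\|u-\zeta\|_\gamma\le CMh^{1/2}\le Cp^{1/6}$. Finally, (4) gives
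$$\Lambda(\tau)\ge V(\zeta)\ge\lambda_1-\|v-\zeta\|_\gamma^2\ge(1-Cp^{-1/3})\lambda_1.\qquad∎$$

## References

Aaronson, S., Beigi, S., Drucker, A., Fefferman, B., and Shor, P. (2009). The power of unentanglement. *Theory of Computing* **5**, 1–42.

Asteris, M., Papailiopoulos, D., Kyrillidis, A., and Dimakis, A. G. (2015). Sparse PCA via bipartite matchings. *Advances in Neural Information Processing Systems* **28**.

Barak, B., Brandão, F. G. S. L., Harrow, A. W., Kelner, J., Steurer, D., and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *ACM Symposium on Theory of Computing*, 307–326.

Battagliola, M. L. and Bauer, J. O. (2025). Localized functional principal component analysis based on covariance structure. arXiv:2506.02836.

Beckner, W. (1975). Inequalities in Fourier analysis. *Annals of Mathematics* **102**, 159–182.

Chan, S. O., Papailiopoulos, D., and Rubinstein, A. (2016). On the approximability of sparse PCA. *Conference on Learning Theory*. arXiv:1507.05950.

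Chen, K. and Lei, J. (2015). Localized functional principal component analysis. *Journal of the American Statistical Association* **110**, 1266–1275.

Das, A. and Kempe, D. (2008). Algorithms for subset selection in linear regression. *ACM Symposium on Theory of Computing*, 45–54.

Del Pia, A. and Zhou, D. (2026). Sparse PCA with overlapping supports: NP-hardness and an FPTAS. arXiv:2611.15810.

Ghoshal, S. and Lee, E. (2022). A characterization of approximability for biased CSPs. arXiv:2201.04617.

Harrow, A. W. and Montanaro, A. (2013). Testing product states, quantum Merlin–Arthur games and tensor optimization. *Journal of the ACM* **60**, Article 3. arXiv:1001.0017.

Hochbaum, D. S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* **32**, 130–136.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63**, 512–530.

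Lim, H. Y., Pathmanathan, D., Otto, P., and Dabo-Niang, S. (2026). Variable-projection sparse functional principal component analysis: Interpretable functional dimensionality reduction with applications to Raman spectral data. arXiv:2609.17963.

Lin, Z., Wang, L., and Cao, J. (2016). Interpretable functional principal component analysis. *Biometrics* **72**, 846–854.

Magdon-Ismail, M. (2017). NP-hardness and inapproximability of sparse PCA. *Information Processing Letters* **126**, 35–38.

Moghaddam, B., Weiss, Y., and Avidan, S. (2006). Spectral bounds for sparse PCA: Exact and greedy algorithms. *Advances in Neural Information Processing Systems* **18**, 915–922.

Silverman, B. W. (1996). Smoothed functional principal components analysis by choice of norm. *The Annals of Statistics* **24**, 1–24.
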